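# Optimal rates for Langevin sampling with and without a vanishing penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sampling from a centered density on $\mathbb R^p$ whose covariance is at most the identity and whose potential is convex and $M$-smooth. We determine the worst-case complexity of the Langevin dynamics and of its Euler discretization, with and without a time-dependent quadratic penalty, optimized over all penalty schedules and all step sizes in the usual stability range. To reach a Wasserstein-2 error $\varepsilon\sqrt p$ from the origin, where $p^{-2/3}\le\varepsilon\le c$, the penalized algorithm needs $M\min(\varepsilon^{-4},p^{2/3})$ steps and the unpenalized one needs $Mp^{3/4}$ steps. Upper and lower bounds match up to logarithmic factors. In continuous time the answers are $\min(\varepsilon^{-2},p^{1/3})$ and $p^{1/2}$, up to constants. We also show that the worst-case asymptotic bias of Langevin Monte Carlo with step size $h$ has a phase transition. Up to logarithms, it is linear in $h$ for $h\lesssim 1/(M\sqrt p)$ and of order $h^2M^2p$ for larger steps.

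## 1 Introduction

Langevin algorithms are among the simplest methods for sampling from a density $\pi\propto e^{-f}$ on $\mathbb R^p$. Their Wasserstein complexity is now well understood when $f$ is smooth and strongly convex (Pedrotti and Whalley, 2026). When $f$ is only convex, a standard remedy is to add a small quadratic penalty. Karagulyan and Dalalyan (2020) let this penalty decay with time, which gives the penalized Langevin dynamics
$$dL_t=-\big(\nabla f(L_t)+\alpha(t)L_t\big)\,dt+\sqrt2\,dB_t,\qquad L_0=0. \tag{PLD}$$
Here $B$ is a Brownian motion and $\alpha\ge0$ is measurable and locally bounded. The choice $\alpha\equiv0$ gives the Langevin dynamics (LD).

For $\alpha(t)\sim1/(2t)$, they bounded the Wasserstein-2 error by a quantity of order $\mu_2\log t/\sqrt t$, where $\mu_2$ is the second moment of $\pi$. For an isotropic target, this improves on the initial error $\sqrt p$ only after a time of order $p$. Their work leaves three questions open. What is the true rate under the best penalty? Does the penalty make convergence faster, or only easier to prove? And what happens after discretization?

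We answer these questions for the class $\mathcal P=\mathcal P(p,M)$ of densities $\pi\propto e^{-f}$ with $f\in C^2(\mathbb R^p)$ and
$$0\preceq\nabla^2f\preceq MI_p,\qquad \mathbb E_\pi[X]=0,\qquad \operatorname{Cov}(\pi)\preceq I_p .$$
The last condition only fixes the unit of length, so $M\ge1$ plays the role of a condition number. The table gives the effort that is necessary and sufficient to guarantee an error $\varepsilon\sqrt p$ over $\mathcal P$, for $p^{-2/3}\le\varepsilon\le c$ and $M\ge C$.

| | no penalty | best penalty |
|---|---|---|
| time, up to constants | $p^{1/2}$ | $\min(\varepsilon^{-2},\,p^{1/3})$ |
| gradient steps, up to logarithms | $Mp^{3/4}$ | $M\min(\varepsilon^{-4},\,p^{2/3})$ |

At a fixed relative accuracy, the penalty therefore removes the dependence on the dimension altogether. No tuning of the step sizes can do the same.

Section 2 treats continuous time and Section 3 discrete time. Section 4 discusses earlier work and Section 5 concludes. Section 6 proves the theorems from a few lemmas, whose proofs are in the appendix.

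We end with notation. The Euclidean norm is $|\cdot|$, and $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$. We write $W_2$, $\mathrm{KL}$ and $\mathrm{TV}$ for the Wasserstein-2 distance, relative entropy and total variation distance, and $\mu_k(\nu)=\int|x|^kd\nu$. The semigroup of LD is $(P_t)$. We set $\pi_\gamma\propto\exp(-f(x)-\gamma|x|^2/2)$ and
$$\mathcal E(x)=p+f(x)-f(x_*),$$
where $x_*$ minimizes $f$. The letters $c,C$ denote positive universal constants that may change from line to line. Numbered constants are universal and fixed.

## 2 Optimal convergence of penalized Langevin dynamics

Let $\nu_t$ be the law of $L_t$. We begin with a bound that holds for every penalty.

**Theorem 1.** *Let $f\in C^2(\mathbb R^p)$ be convex with bounded Hessian, and let $\pi\propto e^{-f}$ be centered with covariance $\Sigma$. Put $\beta(t)=\int_0^t\alpha(s)\,ds$. Then*
$$W_2^2(\nu_t,\pi)\le \operatorname{tr}(\Sigma)\,e^{-2\beta(t)}+2\operatorname{tr}(\Sigma^2)\int_0^t\alpha(s)^2e^{2\beta(s)-2\beta(t)}\,ds .$$

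Compared with the bound of Karagulyan and Dalalyan, $(\operatorname{tr}\Sigma)^2$ is replaced by $\operatorname{tr}(\Sigma^2)$, at the price of assuming that $\pi$ is centered. For $\pi\in\mathcal P$ and $\alpha(t)=1/(1+t)$, the theorem gives
$$W_2^2(\nu_t,\pi)\le \frac{2p}{1+t}. \tag{1}$$

To see whether another penalty can do better, define
$$\mathcal R^{\sf PLD}(t)=\inf_\alpha\sup_{\pi\in\mathcal P}W_2(\nu_t,\pi).$$
The penalty may depend on $p$, $M$ and the horizon $t$. Let $\mathcal R^{\sf LD}(t)$ be the same supremum for $\alpha\equiv0$.

**Theorem 2.** *There are $c,C>0$ such that the following holds for $p\ge C$ and $M\ge C$.*

*(a) If $t\le cp^{1/3}$, then*
$$c\sqrt{\frac p{1+t}}\le\mathcal R^{\sf PLD}(t)\le\sqrt{\frac{2p}{1+t}}.$$
*If $t\ge Cp^{1/3}$, then $\mathcal R^{\sf PLD}(t)\le e^{-ct}$.*

*(b) If $t\le c\sqrt p$, then $\mathcal R^{\sf LD}(t)\ge c\sqrt p$. If $t\ge C\sqrt p$, then $\mathcal R^{\sf LD}(t)\le e^{-ct}$.*

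Thus the rate $1/\sqrt t$ belongs to the process itself and cannot be improved before time $p^{1/3}$. After that time the error collapses, provided the penalty is switched off for the second half of the run.

The exponents have a simple explanation. Write $x=(s,y)\in\mathbb R\times\mathbb R^{p-1}$, and let $s$ be subject to a bounded restoring force. This is enough to give $s$ unit variance, but in time $t$ it can only repair a displacement of order $t$. While $|y|$ grows from $0$ to its typical size $\sqrt p$, a convex potential can push $s$ by $\sqrt p$. LD then needs time $\sqrt p$ to recover. A penalty of size $1/t$ erases this displacement. However, it also compresses $y$, and a convex potential can turn the compression into a new displacement of size $\sqrt{p/t}$. This can be repaired only if $\sqrt{p/t}\lesssim t$, that is, $t\gtrsim p^{1/3}$.

The barycenter need not be known exactly. Moving the starting point and the center of the penalty by $x_0$ moves the whole trajectory by at most $|x_0|$, so the error grows by at most $|x_0|$. Some knowledge of the barycenter is necessary, since a coordinate subject to a bounded force has mean $O(t)$ at time $t$ under every penalty.

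## 3 The counterpart in discrete time: penalized Langevin Monte Carlo

The Euler scheme for PLD is
$$\theta_{k+1}=\theta_k-h_k\big(\nabla f(\theta_k)+\alpha_k\theta_k\big)+\sqrt{2h_k}\,\xi_{k+1},\qquad\theta_0=0, \tag{PLMC}$$
where the $\xi_k$ are independent standard Gaussian vectors. A *schedule* is a deterministic sequence $(h_k,\alpha_k)$ with
$$h_k\ge0,\qquad \alpha_k\ge0,\qquad h_k(M+\alpha_k)\le1.$$
Under this usual stability condition, the deterministic part of each step is $1$-Lipschitz. The case $\alpha_k\equiv0$ is Langevin Monte Carlo (LMC).

Let $\hat\nu_K$ be the law of $\theta_K$. We define $\mathcal R^{\sf PLMC}(K)$ as the infimum of $\sup_{\pi\in\mathcal P}W_2(\hat\nu_K,\pi)$ over all schedules, and $\mathcal R^{\sf LMC}(K)$ as the infimum over schedules with $\alpha_k\equiv0$. Our main result is the following.

**Theorem 3.** *There are $c,C>0$ such that the following holds for $p\ge C$, $M\ge C$ and $K\ge2$.*

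*(a) If $K\le cMp^{2/3}$, then*
$$\frac{c\sqrt p}{(1+K/M)^{1/4}}\le\mathcal R^{\sf PLMC}(K)\le\frac{66\sqrt p}{(1+K/M)^{1/4}} .$$
*If $K\ge CMp^{2/3}\log^2K$, then $\mathcal R^{\sf PLMC}(K)\le CM\sqrt p\,(\log K)^3/K$.*

*(b) If $K\le cMp^{3/4}$, then $\mathcal R^{\sf LMC}(K)\ge c\sqrt p$. If $K\ge CMp^{3/4}\log^2K$, then $\mathcal R^{\sf LMC}(K)\le CM\sqrt p\,(\log K)^3/K$.*

The first upper bound holds for all $K$. It is attained by a single schedule, independent of $p$ and $K$, with $\alpha_k\asymp(1+k/M)^{-1/2}$ and $h_k=\alpha_k/(2M)$. The last upper bound does not require a start at the barycenter. We prove it for any starting point $x_0$, with $p^{3/4}$ replaced by $r+\sqrt{pr}$, where $r=\sqrt p+|x_0|$.

The step from the exponents $(1/3,1/2)$ to $(2/3,3/4)$ reflects the bias of the discretization. For LMC with constant step size $h$, let
$$\mathcal B(h)=\sup_{\pi\in\mathcal P}\limsup_{K\to\infty}W_2(\hat\nu_K,\pi).$$

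**Theorem 4.** *Let $p\ge C$, $M\ge C$ and $0<h\le1/M$, and put $\lambda=hM\sqrt p$. Then*
$$\mathcal B(h)\le C(\lambda+\lambda^2)\log^3(2p/h).$$
*If $\lambda\ge C$, then also $\mathcal B(h)\ge c\lambda^2$.*

The target $\mathcal N(0,I_p/M)$ gives $\mathcal B(h)\ge h\sqrt{Mp}/4$, so the linear term has the right order in $h$ and $p$. For $1$-strongly convex potentials, the bias is at most $6\lambda$ for every $h\le1/M$ (Pedrotti and Whalley, 2026). A covariance bound can therefore replace strong convexity when $\lambda\lesssim1$, and not beyond. At $h=1/M$ the bias can be of order $p$, although the target lives at distance at most about $\sqrt p$ from the origin.

Both theorems use the following finite-time estimate. It is of first order in $h$, and it needs neither strong convexity, nor a third derivative, nor a stationary start.

**Proposition 1.** *Let $f\in C^2(\mathbb R^p)$ satisfy $0\preceq\nabla^2f\preceq MI_p$ and $\int e^{-f}<\infty$. Run LD, denoted by $(X_t)$, and LMC with step size $h\le1/M$ from the same point $x$ with the same Brownian motion. Then, for $n\ge1$, $T=nh$ and every $z\in\mathbb R^p$,*
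$$\|\theta_n-X_T\|_2\le C\,hM\log(2n)\,\big(T\mathcal E(z)+|x-z|^2\big)^{1/2}.$$

## 4 Prior work and outlook

A constant penalty was used by Dalalyan (2017) and analyzed in Wasserstein distance by Dalalyan, Karagulyan and Riou-Durand (2022). On $\mathcal P$, their bound for penalized LMC is of order $Mp^2\varepsilon^{-6}$. The vanishing penalty is due to Karagulyan and Dalalyan (2020). For LMC without strong convexity, Durmus, Majewski and Miasojedow (2019) treat averaged iterates in relative entropy, and Chewi et al. (2025) work under a Poincaré inequality. Altschuler and Talwar (2023) determine the time needed to reach the biased limit on bounded domains. Chen, Pedrotti and Whalley (2026) give strongly log-concave examples in which low-dimensional projections already force $h\lesssim p^{-1/2}$. We know of no earlier lower bound that covers all penalty and step-size schedules.

Our proofs borrow several ideas.

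- Lemma 1 combines the entropy remainder in the transport inequalities of Cordero-Erausquin (2017) with the Stein kernel of Fathi (2019), whose norm was bounded by Chen and Klartag (2026) and Letwin (2026). The closest earlier result is the thin-shell stability of the path $(\pi_\gamma)$, which Kook and Vempala (2026) use for annealing with membership queries.
- Proposition 1 extends the martingale decomposition of Pedrotti and Whalley (2026) beyond stationarity. Their spectral calculus is replaced by a forward-backward decomposition in the manner of Lyons and Zheng (1988).
- Lemma 3 first regularizes and then uses the spectral gap, as in work on cutoff (Salez, 2025). The gap comes from the Kannan–Lovász–Simonovits (KLS) theorem (Bizeul, Klartag and Lehec, 2026).
- The slow example for LD has a counterpart in optimization, where a vanishing penalty selects the minimizer of least norm and the plain gradient flow need not (Cominetti, Peypouquet and Sorin, 2008). That a Gaussian tilt can strongly distort one direction of an isotropic measure was observed by Bizeul (2023).

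Our lower bounds concern PLD and PLMC, not all gradient-based samplers. Other methods can be much faster, as is already known for well-conditioned targets (OpenAI, 2026). We have not proved that the rate $M\sqrt p/K$ after the transition is optimal, nor that the logarithms are needed. Schedules with occasional unstable steps, and the kinetic dynamics, remain to be studied.

## 5 Conclusion

For smooth, centered log-concave targets, a vanishing penalty gives a polynomial acceleration, and the acceleration survives discretization. The best penalized algorithm converges at the dimension-free relative rate $K^{-1/4}$ until $K\approx Mp^{2/3}$, when its error drops abruptly. Without a penalty, the worst-case error remains of the order of the initial error until $K\approx Mp^{3/4}$.

## 6 Proofs of the theorems

### 6.1 Proof of Theorem 1

The following lemma says that contracting a centered log-concave measure costs entropy. Lemmas 1–5 are proved in Appendix A.

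**Lemma 1.** *Let $\pi$ be as in Theorem 1. For every $\nu$ with a finite second moment,*
$$\mu_2(\pi)-\mu_2(\nu)+W_2^2(\nu,\pi)\le4\sqrt{\operatorname{tr}(\Sigma^2)\,\mathrm{KL}(\nu\|\pi)} .$$

By Gronwall's lemma, $L_t$ depends continuously on $\alpha\in L^1([0,t])$. We may therefore assume that $\alpha$ is piecewise constant. On an interval of constancy, $(\nu_t)$ is the Wasserstein gradient flow of the $\alpha$-convex functional $\mathrm{KL}(\cdot\|\pi)+\frac\alpha2\mu_2(\cdot)$.

Put $\phi(t)=W_2^2(\nu_t,\pi)$. The evolution variational inequality (Ambrosio, Gigli and Savaré, 2008, Section 11.2), tested against $\pi$, gives for almost every $t$
$$\tfrac12\phi'\le-\tfrac\alpha2\phi+\tfrac\alpha2\big(\mu_2(\pi)-\mu_2(\nu_t)\big)-\mathrm{KL}(\nu_t\|\pi).$$
By Lemma 1, the right-hand side is at most
$$-\alpha\phi+2\alpha\sqrt{\operatorname{tr}(\Sigma^2)\,\mathrm{KL}(\nu_t\|\pi)}-\mathrm{KL}(\nu_t\|\pi)\le-\alpha\phi+\alpha^2\operatorname{tr}(\Sigma^2).$$
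Since $\phi(0)=\operatorname{tr}\Sigma$, Gronwall's lemma proves the theorem. $\square$

Taking $\alpha\equiv\gamma$ and letting $t\to\infty$, we obtain
$$W_2(\pi_\gamma,\pi)\le\sqrt{\gamma p},\qquad\pi\in\mathcal P. \tag{2}$$

### 6.2 Upper bounds in Theorems 2–4

Fix $\pi\in\mathcal P$. The KLS theorem (Bizeul, Klartag and Lehec, 2026, Theorem 1.1) states that the Poincaré constant of a log-concave measure is at most $C_0\|\operatorname{Cov}\|_{\rm op}$, where $C_0\ge1$ is universal. The Poincaré inequality implies exponential concentration: for every $1$-Lipschitz $g$ and $\ell\ge1$,
$$\pi\big(g>\mathbb E_\pi g+C\ell\big)\le e^{-\ell}. \tag{3}$$
In particular $\mu_4(\pi)^{1/4}\le C\sqrt p$. A maximal coupling and the Cauchy–Schwarz inequality then give
$$W_2(\nu,\pi)\le C\big(\sqrt p+\mu_4(\nu)^{1/4}\big)\,\mathrm{TV}(\nu,\pi)^{1/4}. \tag{4}$$

We call $\nu$ *$(D,\eta)$-close* if some coupling of $\theta\sim\nu$ and $X\sim\pi$ satisfies $\mathbb P(|\theta-X|>D)\le\eta$. Put $C_1=4C_0$.

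**Lemma 2.** *Let $\nu$ be the law of PLD at time $t\ge 0$, or of PLMC after steps of total length $t$, from any deterministic starting point. For $\ell\ge1$, the law $\nu$ is $(D,e^{-\ell})$-close with $D=W_2(\nu,\pi)+2\sqrt{t\ell}+C\ell$. Moreover, $\mu_4(\nu)^{1/4}\le\sqrt p+W_2(\nu,\pi)+C\sqrt t$.*

**Lemma 3.** *If $\nu$ is $(D,\eta)$-close and $T\ge C_1D$, then $\mathrm{TV}(\nu P_T,\pi)\le\eta+e^{-D}$.*

**Lemma 4.** *There are $c_2\in(0,1]$ and $C_2\ge1$ with the following property. Let $\nu$ be $(D,\eta)$-close, with $\ell\ge1$ and $D\ge C_2\ell$. Let $\nu'$ be the law after $n$ steps of LMC from $\nu$ with step size $h\le1/M$. Assume that $C_1D\le nh\le2C_1D$ and $\log(2n)\le\ell$.*

*(i) If $hM\ell\le c_2\min\{1,\sqrt{D/(p\ell)}\}$, then $\nu'$ is $(D/2,\,2\eta+3e^{-\ell})$-close.*

*(ii) In all cases,*
$$W_2(\nu',\pi)\le ChM\ell\big(\sqrt{pD}+D\big)+C\ell\big(\sqrt p+\mu_4(\nu)^{1/4}\big)(\eta+e^{-\ell})^{1/4}.$$

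**Lemma 5.** *(i) PLMC started at $x_0$ satisfies $\mu_4(\hat\nu_k)^{1/4}\le|x_0|+C(k+1)p$.*

*(ii) LMC with constant step size $h\le1/M$, started at $0$, satisfies $\sup_k\mathbb E\,e^{|\theta_k|/2}\le e^{Cp}$.*

We will apply Lemma 4(i) repeatedly, starting from a $(D_0,2e^{-\ell})$-close law. Each application halves $D$ and doubles $\eta+3e^{-\ell}$. Hence, throughout,
$$\eta\le5D_0e^{-\ell}. \tag{5}$$

**Continuous time.** The first upper bound in Theorem 2(a) is (1). For the second, use $\alpha(s)=1/(1+s)$ on $[0,t/2]$ and $\alpha=0$ afterwards. By (1) and Lemma 2, the law $\nu_{t/2}$ is $(D,e^{-\ell})$-close with $D=2\sqrt{p/t}+\sqrt{2t\ell}+C\ell$.

Take $\ell=ct$ with $c$ small, and let $t\ge Cp^{1/3}$ with $C$ large. Then $D\le t/(2C_1)$, and Lemma 3 gives $\mathrm{TV}(\nu_t,\pi)\le e^{-ct}+e^{-t/(2C_1)}$. Theorem 1 and Lemma 2 bound $\mu_4(\nu_t)^{1/4}$ by $C(\sqrt p+\sqrt t)\le Ct^{3/2}$. The claim follows from (4).

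For LD, the initial law is $(\sqrt p+C\ell,e^{-\ell})$-close. The same argument applies when $t\ge C\sqrt p$.

**The rate $K^{-1/4}$.** We use Theorem 1 of Pedrotti and Whalley (2026). If a $C^2$ potential has Hessian between $aI_p$ and $a'I_p$, with $a>0$ and $h\le1/a'$, then the invariant law of LMC is within $W_2$-distance $6ha'\sqrt{p/a}$ of the target. Each step also contracts $W_2$ by the factor $1-ah$.

In stage $j=0,1,\dots$, perform $\lceil2M4^j\rceil$ steps with penalty $2^{-j}$ and step size $2^{-j}/(2M)$. By the quoted result and (2), the invariant law of this stage is within $7\sqrt{2^{-j}p}$ of $\pi$. The error $E_j$ at the start of stage $j$ therefore satisfies
$$E_0\le\sqrt p,\qquad E_{j+1}\le e^{-1}E_j+10\sqrt{2^{-j}p}.$$
By induction $E_j\le30\sqrt{2^{-j}p}$, and the error is at most $44\sqrt{2^{-j}p}$ throughout stage $j$. During this stage $1+K/M\le5\cdot4^j$. Since $44\cdot5^{1/4}<66$, the first upper bound in Theorem 3(a) follows.

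**After the transition.** Put $\ell=40\log K$. For PLMC, run the stages $j<J$, where $p^{1/3}\le2^J<2p^{1/3}$. They take at most $4Mp^{2/3}$ steps, of total length at most $3p^{1/3}$, and leave an error of at most $30p^{1/3}$. By Lemma 2, the resulting law is $(D_0,e^{-\ell})$-close with $D_0=Cp^{1/3}\ell$. For LMC started at $x_0$, the initial law is $(D_0,e^{-\ell})$-close with $D_0=Cr\ell$, where $r=\sqrt p+|x_0|$. In both cases we may assume $D_0\ge C_2\ell$.

From now on the penalty is zero. For $D=D_0,D_0/2,\dots$, apply Lemma 4(i) with
$$h=\frac{c_2}{M\ell}\min\Big\{1,\sqrt{\frac D{p\ell}}\Big\},\qquad n=\Big\lceil\frac{C_1D}h\Big\rceil,$$
until $C_2\ell\le D<2C_2\ell$. This takes at most $CM\ell(D_0+\sqrt{D_0p\ell})$ steps in total. That is at most $CMp^{2/3}\ell^2$ for PLMC and at most $CM(r+\sqrt{pr})\ell^2$ for LMC.

Under the assumption on $K$, at most $K/2$ steps have been used so far. In particular, the condition $\log(2n)\le\ell$ held in every phase. Spend the remaining $n\ge K/2$ steps with $h=C_1D/n\le C\ell/K\le 1/M$, and apply Lemma 4(ii). Its first term is at most $CM\sqrt p\,\ell^3/K$. Since $p\le K^{3/2}$ and $|x_0|\le D_0\le K$, Lemma 5(i) and (5) bound its second term by $C\ell K^{5/2}K^{-39/4}\le C/K$. This proves the remaining upper bounds in Theorem 3.

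**The bias.** Let $\ell=C_3\log(2p/h)$, with $C_3$ large. By Lemma 5(ii) and (3), every $\hat\nu_k$ satisfies $\mu_4(\hat\nu_k)^{1/4}\le Cp$ and is $(D_0,2e^{-\ell})$-close with $D_0=Cp\ell$. If $hM\ell>c_2$, then $W_2(\hat\nu_k,\pi)\le Cp\le C\lambda^2\ell^2$, which suffices.

Otherwise, set $D_*=C_2\ell+c_2^{-2}\lambda^2\ell^3$. Then $D_*\le(C_2+p)\ell$, so we may assume $D_*\le D_0$. For $D_*\le D\le D_0$, Lemma 4(i) applies with the given $h$ and $n=\lceil C_1D/h\rceil$. The condition $\log(2n)\le\ell$ holds because $C_3$ is large.

Starting from any $\hat\nu_k$, halve $D$ until $D_*\le D<2D_*$, and then apply Lemma 4(ii). The number of steps used does not depend on $k$. So, for all large $K$,
$$W_2(\hat\nu_K,\pi)\le ChM\ell\big(\sqrt{pD_*}+D_*\big)+C\ell p\,(D_0e^{-\ell})^{1/4}.$$
The first term is at most $C(\lambda+\lambda^2)\ell^3$, and the second is at most $Ch\le C\lambda$. $\square$

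### 6.3 Lower bounds in Theorems 2–4

Fix a schedule with $K$ steps and put $t_k=\sum_{j<k}h_j$. For $\gamma\in(0,1]$ and a sequence $(x_k)$, define
$$w^\gamma_k=\prod_{j=k}^{K-1}\big(1-h_j(\gamma+\alpha_j)\big),\qquad N_\gamma(x)=\sum_{k<K}w^\gamma_{k+1}h_kx_k,\qquad H_\gamma=\sum_{k<K}w^\gamma_{k+1}h_k^2 .$$
The weights lie in $[0,1]$ and are non-increasing in $\gamma$. The quantity $N_\gamma(1)$ is the length of time remembered by a coordinate of curvature $\gamma$, and $H_\gamma$ measures the discretization error accumulated over that time. The next two lemmas are proved in Appendix C.

**Lemma 6.** *There are $c_1>0$ and two targets in $\mathcal P$, depending only on $p$, such that LMC has error at least $c\sqrt p$ on one of them whenever $t_K\le c_1\sqrt p$.*

**Lemma 7.** *For each $\gamma\in(0,1]$ there are three targets in $\mathcal P$, depending only on $(p,M,\gamma)$, with the following properties.*

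*(a) If $\gamma N_\gamma(1)\le1/4$ and $MH_{\gamma/2}\le1$, the error on one of them is at least $c\sqrt{\gamma p}-C/\gamma$.*

*(b) If $MH_\gamma\ge1$ and $H_{\gamma/2}\le4H_\gamma$, the error on one of them is at least $c\sqrt{\gamma p}\,MH_\gamma-C/\gamma$.*

*(c) For LMC with constant step size $h$, one of them satisfies $\liminf_KW_2(\hat\nu_K,\pi)\ge chM\sqrt{p/\gamma}-C/\gamma$.*

**PLMC.** Let $\gamma_0=\frac18(1+K/M)^{-1/2}$. Suppose first that $MH_{\gamma_0}\le1$. The Cauchy–Schwarz inequality gives
$$N_{2\gamma_0}(1)\le N_{\gamma_0}(1)\le\sqrt{KH_{\gamma_0}}\le\sqrt{K/M}.$$
So Lemma 7(a) applies with $\gamma=2\gamma_0$.

Suppose next that $MH_{\gamma_0}>1$. Let $j\ge0$ be the first integer for which $\gamma=2^{-j}\gamma_0$ satisfies $H_{\gamma/2}\le4H_\gamma$. It exists because $H_\gamma\le\sum_kh_k^2$. Then $MH_\gamma\ge4^j$, and Lemma 7(b) gives an error of at least $2^j(c\sqrt{\gamma_0p}-C/\gamma_0)$.

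In both cases the error is at least $c\sqrt{\gamma_0p}$ as soon as $\gamma_0\ge Cp^{-1/3}$. This holds for $p\ge C$ and $K\le cMp^{2/3}$, which proves the lower bound in Theorem 3(a).

**LMC.** Let $K\le c_3Mp^{3/4}$ with $c_3$ small, and write $t=t_K$. By Lemma 6, we may assume $t\ge c_1\sqrt p\ge1$. Take $\gamma=1/(2t)$. All the weights $w_k^\gamma$ are then at least $1/2$, so
$$H_{\gamma/2}\le2H_\gamma,\qquad MH_\gamma\ge \frac{Mt^2}{2K}\ge1.$$
By Lemma 7(b), the error is at least $t\,(cM\sqrt{pt}/K-C)$. For $c_3$ small enough this is at least $t\ge c_1\sqrt p$, which proves the lower bound in Theorem 3(b).

**Continuous time.** Given $\alpha$ and $t$, let $h_k=t/K$, and let $\alpha_k$ be the average of $\alpha$ over the $k$-th step. This is a schedule for large $K$. For each fixed target, $\hat\nu_K\to\nu_t$ in $W_2$ by convergence of the Euler scheme.

Lemma 6 now gives the lower bound in Theorem 2(b). For Theorem 2(a), take $\gamma=1/(4+4t)$. Since $N_\gamma(1)\le t$ and $H_{\gamma/2}\le t^2/K$, Lemma 7(a) applies for all large $K$. It gives an error of at least $c\sqrt{p/(1+t)}-C(1+t)$, which suffices when $t\le cp^{1/3}$.

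**The bias.** In Lemma 7(c), take $\gamma=(C_4/\lambda)^2$ with $C_4$ large. This is allowed when $\lambda\ge C_4$, and it gives $\mathcal B(h)\ge c\lambda^2$. $\square$

# Appendix

## A Proofs of the lemmas used for the upper bounds

### A.1 Proof of Lemma 1

We may assume that $\mathrm{KL}(\nu\|\pi)<\infty$. By conditioning $\nu$ on large balls, we may also assume that it has compact support. Next, mollify $f$ with a symmetric kernel, restrict the density to a large ball, and translate it so that it is centered. These approximations converge to $\pi$ in $W_2$, and their log-densities converge locally uniformly. Both sides of the inequality pass to the limit. It thus suffices to treat a centered density $\pi=e^{-V}\mathbf 1_\Omega$, where $\Omega$ is a ball and $V$ is smooth and convex on $\mathbb R^p$.

For such a density there is a field $\tau$ of positive semidefinite matrices such that, for $X\sim\pi$ and every smooth vector field $G$,
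$$\mathbb E\langle X,G(X)\rangle=\mathbb E\operatorname{tr}\big(\tau(X)\nabla G(X)\big),\qquad\mathbb E\operatorname{tr}\big(\tau(X)^2\big)\le2\operatorname{tr}(\Sigma^2). \tag{6}$$
Indeed, let $\tau_0\succeq0$ be the moment-map Stein kernel of the isotropic vector $\Sigma^{-1/2}X$ (Fathi, 2019; Chen and Klartag, 2026, Section 4). Theorem 2.5 of Letwin (2026) states that $\mathbb E\operatorname{tr}(S\tau_0S\tau_0)\le2\operatorname{tr}(S^2)$ for every symmetric matrix $S$. Take $S=\Sigma$ and $\tau=\Sigma^{1/2}\tau_0\Sigma^{1/2}$.

Let $\nabla\varphi$ be the optimal transport map from $\pi$ to $\nu$, with $\varphi$ convex and Lipschitz on $\mathbb R^p$. Let $A\succeq0$ be its Alexandrov Hessian at $X$. The left-hand side of the lemma equals $2\mathbb E\langle X,X-\nabla\varphi(X)\rangle$.

Apply (6) to the gradients of mollifications of $\varphi$. Since $\tau\succeq0$, Fatou's lemma gives $\mathbb E\langle X,\nabla\varphi(X)\rangle\ge\mathbb E\operatorname{tr}(\tau A)$. Also $\mathbb E|X|^2=\mathbb E\operatorname{tr}\tau$. Writing $(\cdot)_+$ for the positive part of a symmetric matrix, we get
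$$\mathbb E\langle X,X-\nabla\varphi(X)\rangle\le\mathbb E\operatorname{tr}\big(\tau(I-A)_+\big)\le\Big(2\operatorname{tr}(\Sigma^2)\;\mathbb E\operatorname{tr}\big((I-A)_+^2\big)\Big)^{1/2}. \tag{7}$$

For $s\in(0,1]$, let $X^s=(1-s)X+s\nabla\varphi(X)$. The change of variables formula of McCann (1997) gives
$$0\le\mathrm{KL}\big(\mathrm{Law}(X^s)\,\|\,\pi\big)=\mathbb E[V(X^s)-V(X)]-\mathbb E\log\det\big(I+s(A-I)\big).$$
Divide by $s$, use the convexity of $V$, and let $s\downarrow0$. Monotone convergence yields $\mathbb E[V(X^1)-V(X)]\ge\mathbb E\operatorname{tr}(A-I)$. The same identity at $s=1$ then gives
$$\mathrm{KL}(\nu\|\pi)\ge\mathbb E\big[\operatorname{tr}(A-I)-\log\det A\big]\ge\tfrac12\,\mathbb E\operatorname{tr}\big((I-A)_+^2\big),$$
because $a-1-\log a\ge\frac12(1-a)_+^2$ for $a>0$. Inserting this into (7) proves the lemma. $\square$

### A.2 Proof of Lemma 2

By convexity, the output is a $\sqrt{2t}$-Lipschitz function of the Gaussian noise, with respect to the Cameron–Martin norm in continuous time. Gaussian concentration of its norm gives the moment bound.

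Let $A$ be a closed set with $\nu(A)>e^{-\ell}$, and put $g=\operatorname{dist}(\cdot,A)$. Gaussian concentration forces $\mathbb E_\nu g\le2\sqrt{t\ell}$. Hence $\mathbb E_\pi g\le W_2(\nu,\pi)+2\sqrt{t\ell}$, and (3) gives $\pi(g\le D)\ge1-e^{-\ell}$. It follows that
$$\nu(A)\le\pi\big(\operatorname{dist}(\cdot,A)\le D\big)+e^{-\ell}$$
for every closed set $A$. The theorem of Strassen (1965) provides the coupling. $\square$

### A.3 Proof of Lemma 3

Replace $\theta$ by $X$ on the event $|\theta-X|>D$. The new law $\tilde\nu$ satisfies $\mathrm{TV}(\nu,\tilde\nu)\le\eta$ and is coupled with $\pi$ at distance at most $D$.

For convex $f$, Wang's Harnack inequality (Bakry, Gentil and Ledoux, 2014, Theorem 5.6.1) gives $1+\chi^2(\delta_xP_s\|\delta_yP_s)\le e^{|x-y|^2/(2s)}$. By joint convexity, $\chi^2(\tilde\nu P_{T/2}\|\pi)\le e^{D^2/T}$. The Poincaré inequality then yields
$$\chi^2(\tilde\nu P_T\|\pi)\le e^{D^2/T-T/C_0}\le e^{-2D}.$$
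We conclude with $\mathrm{TV}\le\sqrt{\chi^2}$. $\square$

### A.4 Proof of Lemma 4

Convexity gives $f(\frac{x+x_*}2)-f(x_*)\le\frac12(f(x)-f(x_*))$. After a change of variables, $\mathbb E_\pi e^{(f-f(x_*))/2}\le2^p$. Hence
$$\mathbb E_\pi\mathcal E\le3p,\qquad\pi(\mathcal E>5p\ell)\le e^{-\ell}.$$

Let $(\theta,X)$ be the given coupling and put $T=nh$. Run LMC and LD from $\theta$ for time $T$, with a common Brownian motion independent of $(\theta,X)$. Call the outputs $\theta'$ and $Y$. Given $(\theta,X)$, Proposition 1 with $z=X$ bounds the $L^2$ norm of $\theta'-Y$ by
$$ChM\ell\big(\sqrt{D\,\mathcal E(X)}+|\theta-X|\big). \tag{8}$$

(i) Outside an event of probability $\eta+e^{-\ell}$, the quantity (8) is at most $Cc_2D$. The variable $|\theta'-Y|$ is a $2\sqrt{2T}$-Lipschitz function of the noise. It therefore exceeds its conditional mean by more than $4\sqrt{T\ell}$ with probability at most $e^{-\ell}$. For $c_2$ small and $C_2$ large, we obtain $\mathbb P(|\theta'-Y|>D/2)\le\eta+2e^{-\ell}$. By Lemma 3, $Y$ can be coupled to equal a sample from $\pi$ except with probability $\eta+e^{-\ell}$. Gluing the couplings proves (i).

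(ii) Put $R=\sqrt p+\mu_4(\nu)^{1/4}$. We have $\|\theta-X\|_2\le D+CR\eta^{1/4}$, so (8) gives
$$\|\theta'-Y\|_2\le ChM\ell\big(\sqrt{pD}+D+R\eta^{1/4}\big).$$
Synchronous coupling with a stationary solution shows that $(\mathbb E|Y|^4)^{1/4}\le CR$. By Lemma 3 and (4), $W_2(\nu P_T,\pi)\le CR(\eta+e^{-\ell})^{1/4}$. The triangle inequality proves (ii). $\square$

### A.5 Proof of Lemma 5

Fix $x\ne0$ and let $A=\{y:\langle y,x\rangle\ge-2|x|\}$. Chebyshev's inequality gives $\pi(A)\ge3/4$. By convexity, $f(\frac{x+y}2)\le f(y)+\frac12(f(x)-f(x_*))$. Therefore
$$\tfrac34\,2^{-p}e^{-(f(x)-f(x_*))/2}\le\pi\Big(\frac{x+A}2\Big)\le e^{2-|x|/2}.$$
The last step uses $\mathbb P(|Z|\ge t)\le e^{1-t}$ for a real log-concave $Z$ with $\mathbb EZ^2\le1$ (Lovász and Vempala, 2007). We conclude that
$$f(x)-f(x_*)\ge|x|-6p,\qquad\text{and in particular}\qquad|x_*|\le6p .$$

(i) The deterministic part of a step is $1$-Lipschitz and moves $x_*$ by at most $|x_*|$. Thus $|\theta_{k+1}-x_*|\le|\theta_k-x_*|+6p+\sqrt2\,|\xi_{k+1}|$, and the claim follows.

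(ii) Put $\phi_k=(p^2+|\theta_k-x_*|^2)^{1/2}$, so that $f(\theta_k)-f(x_*)\ge\phi_k-13p$. For smooth convex $f$,
$$\langle\nabla f(x),x-x_*\rangle\ge f(x)-f(x_*)+\frac{|\nabla f(x)|^2}{2M}.$$
Since $h\le1/M$, this gives $\mathbb E[\phi_{k+1}^2\mid\theta_k]\le\phi_k^2-2h\phi_k+28hp$. Hence $\mathbb E[\phi_{k+1}\mid\theta_k]\le\phi_k-h+14hp/\phi_k$. The variable $\phi_{k+1}$ is a $\sqrt{2h}$-Lipschitz function of $\xi_{k+1}$, so Gaussian concentration yields
$$\mathbb E\big[e^{\phi_{k+1}/2}\mid\theta_k\big]\le\exp\Big(\frac{\phi_k}2-\frac h4+\frac{7hp}{\phi_k}\Big)\le e^{-h/8}e^{\phi_k/2}+Ch\,e^{28p}.$$
For the last step, distinguish $\phi_k\ge56p$ from $p\le\phi_k<56p$. Iterating proves the claim. $\square$

## B Proof of Proposition 1

By mollification, we may assume that $f$ is smooth with bounded derivatives of all orders at least two. Put
$$\Gamma^2=T\mathcal E(z)+|x-z|^2,\qquad V_k=\int_{kh}^{(k+1)h}\big(\nabla f(X_t)-\nabla f(X_{kh})\big)dt,\qquad g_k=\mathbb E\Big[\sum_{j=k}^{n-1}V_j\,\Big|\,\mathcal F_{kh}\Big],$$
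where $(\mathcal F_t)$ is the Brownian filtration and $g_n=0$.

**Step 1: reduction to two estimates.** The error $\Delta_k=\theta_k-X_{kh}$ satisfies $\Delta_{k+1}=(I-A_k)\Delta_k+V_k$. Here $A_k$ is $h$ times the average Hessian on the segment from $X_{kh}$ to $\theta_k$. It is $\mathcal F_{kh}$-measurable, and $0\preceq A_k\preceq hMI\preceq I$.

The variables $\zeta_k=V_k+g_{k+1}-g_k$ are martingale differences with $g_0+\sum_k\zeta_k=\sum_kV_k$. Moreover,
$$\Delta_{k+1}+g_{k+1}=(I-A_k)(\Delta_k+g_k)+A_kg_k+\zeta_k .$$
Diagonalizing $A_k$ shows that $|(I-A_k)u+A_kg|^2\le|u|^2+hM|g|^2$. Take second moments and sum over $k$. Since $\Delta_0=g_n=0$,
$$\mathbb E|\Delta_n|^2\le\mathbb E\Big|\sum_{k<n}V_k\Big|^2+hM\sum_{k<n}\mathbb E|g_k|^2. \tag{9}$$

**Step 2: energy.** Let $\mathcal E_k=\int_{kh}^{(k+1)h}\mathbb E\,\mathcal E(X_t)\,dt\ge ph$. Itô's formula and convexity give
$$\frac d{dt}\mathbb E|X_t-z|^2\le2p+2\mathcal E(z)-2\,\mathbb E\,\mathcal E(X_t),$$
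so that $\sum_{k<n}\mathcal E_k\le2\Gamma^2$.

Since $|\nabla f|^2\le2M\mathcal E$, the function $\sqrt{\mathcal E}$ is $\sqrt{M/2}$-Lipschitz. For the same reason, $\mathbb E|X_t-X_{kh}|^2\le4hM\mathcal E_k+4ph\le8\mathcal E_k$ for $t\in[kh,(k+1)h]$. Therefore $\mathbb E\,\mathcal E(X_{kh})\le2\,\mathbb E\,\mathcal E(X_t)+8M\mathcal E_k$ on this interval. We deduce
$$h\sum_{k<n}\mathbb E\,\mathcal E(X_{kh})\le20\,\Gamma^2,\qquad\|V_0\|_2\le4hM\Gamma. \tag{10}$$

**Step 3: Fisher information.** Let $v_t=\nabla\log(\delta_xP_t/\pi)$ and $I_t(x)=\mathbb E|v_t(X_t)|^2$. We use two facts about gradient flows of convex functionals (Ambrosio, Gigli and Savaré, 2008, Theorem 4.0.4 and Section 11.2). First, $W_2(\delta_xP_t,\delta_xP_{t+u})\le u\sqrt{I_t(x)}$. Second, for every density $\sigma$,
$$I_t(x)\le\int\Big|\nabla\log\frac\sigma\pi\Big|^2d\sigma+\frac{W_2^2(\delta_x,\sigma)}{t^2}.$$

Take $Y\sim\sigma\propto\exp(-f(y)-|y-z|^2/(2t))$. The integral above equals $\mathbb E|Y-z|^2/t^2$. Integration by parts and convexity give
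$$\frac{\mathbb E|Y-z|^2}t=p-\mathbb E\langle\nabla f(Y),Y-z\rangle\le\mathcal E(z).$$
Consequently
$$t^2I_t(x)\le3\big(t\mathcal E(z)+|x-z|^2\big). \tag{11}$$

**Step 4: the first term of (9).** By Haussmann and Pardoux (1986), the reversed process $\tilde X_u=X_{T-u}$, for $0\le u\le T-h$, solves
$$d\tilde X_u=(-\nabla f+2v_{T-u})(\tilde X_u)\,du+\sqrt2\,d\tilde B_u,$$
where $\tilde B$ is a Brownian motion in the reversed filtration.

Apply Itô's formula to $\nabla f$ in both time directions and subtract. The terms involving the generator cancel, and these contain all the third derivatives. For $h\le s\le t\le T$, we are left with
$$\nabla f(X_t)-\nabla f(X_s)=-\int_s^t(\nabla^2f\,v_u)(X_u)\,du+\frac1{\sqrt2}\int_s^t\nabla^2f(X_u)\,dB_u-\frac1{\sqrt2}\int_{T-t}^{T-s}\nabla^2f(\tilde X_u)\,d\tilde B_u .$$
Insert this into $V_k$ and use Fubini's theorem. The sum $\sum_{k=1}^{n-1}V_k$ becomes a sum of three integrals over the whole time interval, each with a deterministic weight in $[0,h]$. The Itô isometry, (10) and (11) give
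$$\Big\|\sum_{k<n}V_k\Big\|_2\le4hM\Gamma+hM\int_h^T\sqrt{I_t(x)}\,dt+hM\sqrt{2pT}\le ChM\Gamma\log(2n).$$

**Step 5: the second term of (9).** Fix $y$, and let $a(t)=P_t\nabla f(y)$. By Step 3, $a$ is locally Lipschitz on $(0,\infty)$.

Start two solutions $Z,Z'$ of LD from an optimal coupling of $\delta_yP_s$ and $\delta_yP_{s+u}$, and drive them with the same noise. Co-coercivity of $\nabla f$ gives $\frac d{dt}|Z_t-Z_t'|^2\le-\frac2M|\nabla f(Z_t)-\nabla f(Z'_t)|^2$. By Jensen's inequality,
$$\int_s^\infty|a(t+u)-a(t)|^2dt\le\frac M2\,u^2I_s(y).$$
Divide by $u^2$ and let $u\to0$, using Fatou's lemma. Then (11) with $x=z=y$ and the Cauchy–Schwarz inequality give $\int_s^{2s}|a'(t)|\,dt\le\sqrt{2M\mathcal E(y)}$.

Given $X_{kh}=y$, the Markov property shows that
$$g_k=\sum_{j<n-k}\int_{jh}^{(j+1)h}\big(a(t)-a(jh)\big)dt.$$
By (10) with $n=1$ and $x=z=y$, the term $j=0$ has norm at most $4h\sqrt{M\mathcal E(y)}$. The other terms contribute at most $h\int_h^T|a'(t)|\,dt$. Covering $[h,T]$ by dyadic intervals, we get
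$$|g_k|\le Ch\log(2n)\sqrt{M\mathcal E(X_{kh})}.$$
By (10), the second term of (9) is at most $Ch^2M^2\Gamma^2\log^2(2n)$. Together with Step 4, this proves the proposition. $\square$

## C The targets used for the lower bounds

Put $d=p-1$, and write $x=(s,y)\in\mathbb R\times\mathbb R^d$ and $\theta_k=(s_k,y_k)$.

### C.1 Centering with a bounded force

**Lemma 8.** *Let $F(s,y)$ be $C^2$, convex and even in $y$, with $\nabla_y^2F\succeq I_d$, $\partial_s^2F\le2$ and $\nabla^2F\preceq\frac M2I_p$. Suppose that $|\mathbb E\,\partial_sF(0,Y)|\le4$ when $Y$ has density proportional to $e^{-F(0,\cdot)}$. If $M\ge C$, there is a function $\psi$ with $|\psi'|\le C$ such that $f(s,y)=F(s,y)+\psi(s)$ defines a target in $\mathcal P$.*

*Proof.* The function $U(s)=-\log\int e^{-F(s,y)}dy$ is convex by Prékopa's theorem. Differentiation gives $U''\le2$ and $|U'(0)|\le4$. For $|\beta|\le1/2$ and $A>0$, put
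$$\psi(s)=A\big(\sqrt{1+s^2}+\beta s\big)-U'(0)s.$$
Under $e^{-f}$, the density of $s$ is proportional to $\exp\{-A(\sqrt{1+s^2}+\beta s)-U_0(s)\}$, where $0\le U_0(s)\le s^2$.

By Laplace's method, as $A\to\infty$ this law converges in $W_2$ to the point mass at $-\beta/\sqrt{1-\beta^2}$, uniformly in $\beta$ and $U_0$. For a universal $A$, its second moment is therefore at most $1$, and its mean has opposite signs at $\beta=\pm1/2$. Choose $\beta$ so that the mean is zero.

Given $s$, the vector $y$ is centered by symmetry. Its covariance is at most $I_d$ by the Brascamp–Lieb inequality. Hence $\pi$ is centered and $\operatorname{Cov}(\pi)\preceq I_p$. Finally $0\le\psi''\le A\le M/2$. $\square$

### C.2 Proof of Lemma 6

For LMC with any target, $\|\theta_{k+1}\|_2^2\le(\|\theta_k\|_2+h_k|\nabla f(0)|)^2+2ph_k$. By induction,
$$\|\theta_k\|_2\le t_k|\nabla f(0)|+\sqrt{2pt_k}. \tag{12}$$
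If $t_K\le1/8$, the error for the target $\mathcal N(0,I_p)$ is therefore at least $\sqrt p/2$.

For the second target, fix a convex $C^2$ function $\Lambda$ that vanishes on $(-\infty,0]$ and satisfies $0<\Lambda'\le1/2$ and $\Lambda''\le1$ on $(0,\infty)$. Define
$$F(s,y)=|y|^2+d\,\Lambda\big(g(s,y)\big),\qquad g(s,y)=\frac65-\sqrt{1+\frac{2|y|^2}d}-\frac s{\sqrt d}.$$
We have $|\nabla g|^2\le3/d$ and $-\frac2dI_d\preceq\nabla_y^2g\preceq0$. Hence $\operatorname{diag}(0,I_d)\preceq\nabla^2F\preceq5I_p$ and $\partial_s^2F\le1$.

At $s=0$, the term $d\,\Lambda(g)$ is nonnegative and vanishes outside the set $\{2|y|^2<0.44\,d\}$. The probability of this set under $e^{-F(0,\cdot)}$ is thus at most its probability under $\mathcal N(0,I_d/2)$, which is at most $7/d$ by Chebyshev's inequality. Since $|\partial_sF|\le\sqrt d/2$, Lemma 8 applies.

For the resulting target, $|\nabla f(0)|\le C\sqrt d$ and $g(0)=1/5$. By (12) and Markov's inequality, there is $c_0\in(0,1/8]$ such that $\mathbb P(g(\theta_k)\ge1/10)\ge1/2$ whenever $t_k\le c_0$. Since $\Lambda'\ge0$, for $t_K\ge1/8$ we obtain
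$$\mathbb E s_K=\sum_{k<K}h_k\,\mathbb E\big[\sqrt d\,\Lambda'(g(\theta_k))-\psi'(s_k)\big]\ge\frac{c_0}2\,\Lambda'(1/10)\sqrt d-Ct_K .$$
The target is centered, so $W_2(\hat\nu_K,\pi)\ge|\mathbb Es_K|$. This is at least $c\sqrt p$ if $t_K\le c_1\sqrt p$ with $c_1$ small. $\square$

### C.3 Proof of Lemma 7

We assume $M\ge320$, and write $r_k(a)=1-h_k(a+\alpha_k)$. The following rule is used repeatedly. If $x_{k+1}\le r_k(a)x_k+h_kg_k$ for all $k$, then
$$x_K+(a-\gamma)N_\gamma(x)\le w_0^\gamma x_0+N_\gamma(g). \tag{13}$$
The same holds with both inequalities reversed. To see this, multiply by $w^\gamma_{k+1}$, use $w^\gamma_{k+1}r_k(a)=w^\gamma_k-(a-\gamma)w^\gamma_{k+1}h_k$, and sum. The choice $x\equiv1$, $a=0$, $g=\alpha$ gives
$$w_0^\gamma+N_\gamma(\alpha)=1-\gamma N_\gamma(1). \tag{14}$$
In particular $N_\gamma(1)\le1/\gamma$. We abbreviate $N=N_\gamma$ and $N'=N_{\gamma/2}$. On nonnegative sequences, $N\le N'$.

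**Step 1: the targets.** Fix an odd $C^2$ function $\chi$ with $0\le\chi'\le1$ that equals the identity on $[-1,1]$ and is constant on $[2,\infty)$. For $z\in\mathbb R^d$, put $\rho(z)=\chi(|z|^2-1)$. Then $|\rho|\le2$ and $|\nabla\rho|\le4$. For $m\in\{2,M/4\}$, define
$$F(s,y)=\frac\gamma2s^2+\frac m2|y|^2+b\,d\,\chi(u)\rho(z),\qquad u=\sqrt{\gamma/d}\;s,\qquad z=\sqrt{m/d}\;y .$$

The Hessian of $\chi(u)\rho(z)$ in $(u,z)$ is bounded by a universal constant. We can therefore fix a universal $b\in(0,1/125]$ such that $\nabla^2F$ lies between $\frac12$ and $\frac32$ times $\operatorname{diag}(\gamma,mI_d)$. At $s=0$ the vector $z$ has law $\mathcal N(0,I_d/d)$, so $|\mathbb E\,\partial_sF(0,Y)|\le b\sqrt{2\gamma}$. Lemma 8 gives one target for each value of $m$. The third target is $\mathcal N(0,I_p/2)$.

**Step 2: the mean of $s_K$.** Put $G_k=\chi'(u_k)\rho(z_k)$, and split the noise as $\xi_k=(\xi_k',\xi_k'')\in\mathbb R\times\mathbb R^d$. In the variables $(u,z)$, PLMC reads
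$$u_{k+1}=r_k(\gamma)u_k-h_k\gamma b\,G_k+\sqrt{\gamma/d}\,\big(\sqrt{2h_k}\,\xi'_{k+1}-h_k\psi'(s_k)\big),$$
$$z_{k+1}=r_k(m)z_k-h_kmb\,\chi(u_k)\nabla\rho(z_k)+\sqrt{2h_km/d}\;\xi''_{k+1}.$$
Let $\bar z_k$ solve the second recursion with $b=0$ and $\bar z_0=0$. It is a centered Gaussian vector whose covariance is a multiple of $I_d$. Put $v_k=\mathbb E|\bar z_k|^2-1$. Step 3 shows, independently of this step, that $|v_k|\le1$. Hence $\chi(v_k)=v_k$ and $\mathbb E|\rho(\bar z_k)-v_k|\le2\sqrt{2/d}$.

Write $u_k=u_k'+u_k''$, where $u'_0=0$ and $u'_{k+1}=r_k(\gamma)u'_k-h_k\gamma bG_k$. Since $0\le r_k(\gamma)\le1-h_k\gamma$, we have $|u_k'|\le2b\le1/2$. For the same reason, the term $\psi'$ contributes at most $C/\sqrt{\gamma d}$ to $u_k''$, and the noise contributes variance at most $2/d$. Thus $\mathbb E|u''_k|\le C/\sqrt{\gamma d}$.

We have $G_k=\rho(z_k)$ unless $|u''_k|>1/2$, so $|G_k-\rho(z_k)|\le4|u_k''|$. It follows that
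$$\mathbb E|G_k-v_k|\le4\,\mathbb E|z_k-\bar z_k|+C/\sqrt{\gamma d}.$$
Apply (13), with $\gamma/2$ in place of $\gamma$, to the sequences $\mathbb E|z_k-\bar z_k|$ and $\mathbb E|u'_k|$. Using $|\chi(u)|\le|u|$, we get
$$N'(\mathbb E|z-\bar z|)\le8b\,N'(\mathbb E|u|),\qquad N'(\mathbb E|u'|)\le2b\,N'(\mathbb E|G|).$$
The quantity $Q=N'(\mathbb E|G-v|)$ therefore satisfies
$$Q\le64b^2\big(N'(|v|)+Q\big)+C\gamma^{-3/2}d^{-1/2}.$$
Hence $Q\le128b^2N'(|v|)+C\gamma^{-3/2}d^{-1/2}$, where $128b^2\le1/120$. Finally, $u'_K=-\gamma bN(G)$ and $s_K=\sqrt{d/\gamma}\,u_K$. We conclude that
$$W_2(\hat\nu_K,\pi)\ge|\mathbb Es_K|\ge b\sqrt{\gamma d}\,\Big(|N(v)|-\frac{N'(|v|)}{120}\Big)-\frac C\gamma. \tag{15}$$

**Step 3: the Gaussian recursion.** We have $v_0=-1$ and $1+v_{k+1}=r_k(m)^2(1+v_k)+2h_km$. Put
$$q_k=(1-h_km)^2-r_k(m)^2=h_k\alpha_k(2-2h_km-h_k\alpha_k).$$
Since $h_k(2m+\alpha_k)\le1$, we have $h_k\alpha_k\le q_k\le2h_k\alpha_k$. Decompose $v_k=v_k^+-v_k^-$, where $v_0^+=0$, $v^-_0=1$ and
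$$v^+_{k+1}=r_k(m)^2v_k^++h_k^2m^2,\qquad v^-_{k+1}=r_k(m)^2v^-_k+q_k=(1-h_km)^2v_k^-+q_k(1-v_k^-).$$
Here $v^+$ is the excess variance caused by discretization. The sequence $v^-$ is the deficit caused by the start and by the penalty.

By induction, $0\le v_k^+\le m/M$ and $0\le v_k^-\le1$. Using $1-2h_k(m+\alpha_k)\le r_k(m)^2\le r_k(m)$, and the second form of the recursion for $v^-$, we find
$$r_k(2m)v_k^++h_k^2m^2-h_k\alpha_k\le v^+_{k+1}\le r_k(m)v_k^++h_k^2m^2,$$
$$r_k(2m)v_k^-+h_k\alpha_k\le v^-_{k+1}\le r_k(m)v_k^-+2h_k\alpha_k .$$
Since $\gamma\le m/2$, the relations (13) and (14) give
$$\frac{mH_\gamma}2-\frac1m\le N(v^+)\le2mH_\gamma,\qquad\frac{1-\gamma N(1)-v_K^-}{2m}\le N(v^-)\le\frac4m. \tag{16}$$
The upper bounds also hold with $\gamma/2$ in place of $\gamma$, so
$$N'(|v|)\le2mH_{\gamma/2}+\frac4m. \tag{17}$$

**Step 4: conclusion.**

(a) Take $m=2$. If $v_K^-\ge1/2$, then $1+v_K\le1/2+2/M\le0.6$. For the target $\mathcal N(0,I_p/2)$, the output has law $\mathcal N(0,(1+v_K)I_p/2)$, so the error is at least $c\sqrt p$. If $v_K^-<1/2$, then (16) and (17) give
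$$-N(v)\ge\frac1{16}-\frac4M\ge\frac1{20},\qquad N'(|v|)\le3.$$
By (15), the error is at least $b\sqrt{\gamma d}/40-C/\gamma$.

(b) Take $m=M/4$. Then (16) and (17) give
$$N(v)\ge\frac{MH_\gamma}8-\frac{20}M\ge\frac{MH_\gamma}{16},\qquad N'(|v|)\le2MH_\gamma+\frac{16}M\le3MH_\gamma .$$
The claim follows from (15).

(c) Take $m=M/4$, $h_k\equiv h$ and $\alpha_k\equiv0$. Then $v_k\to v_\infty=hm/(2-hm)\ge hM/8$. As $K\to\infty$, we have $N(v)\to v_\infty/\gamma$ and $N'(|v|)\to2v_\infty/\gamma$. The claim follows again from (15). $\square$
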